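# Polynomial-size reduced-order models for Optimal Transport with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnet-Weill, Ehrlacher and Nenna reduce an optimal transport problem whose marginals are mixtures of $K$ given measures by restricting the plan to a small non-negative cone. We determine whether such a model can escape the curse of dimensionality in $K$. For every bounded cost, all marginals and every accuracy $\varepsilon$, we construct a cone with $K^{O_\varepsilon(1)}$ generators. The reduced problem is feasible for every parameter, and it is $\varepsilon$-accurate outside an exponentially small fraction of the parameter set. The number of high-fidelity solutions used depends on $\varepsilon$ alone. No regularity or geometric structure is assumed. We also show that cones spanned by snapshots can require exponential size, and that the exceptional set cannot be removed. Finally, the result fails for three marginals, where every cone, and even every linear space, can require exponential size at a fixed accuracy.

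## Notations

- Measures on a finite set are identified with vectors. Inequalities, products and quotients of vectors are entrywise.
- $\operatorname{cone}\mathcal G$ is the set of non-negative combinations of elements of $\mathcal G$, and $t_+=\max(t,0)$.
- $C$ and $\kappa$ denote positive universal constants, whose values may change from line to line.

## 1 Introduction

A reduced-order model is useful only if it stays small when the mesh is refined and when parameters are added. Bonnet-Weill, Ehrlacher and Nenna [1] proposed such a model for Optimal Transport (OT) between mixtures of given measures. It is a linear program whose unknowns are the coefficients of the plan in a non-negative cone. They established well-posedness and a posteriori bounds, but gave no a priori bound on the size of the cone. The present work studies how this size depends on the number $K$ of mixture weights.

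**Reduced Basis Methods with many parameters.** For parametric elliptic equations, the curse of dimensionality is overcome by combining holomorphy of the solution map with a decay in the influence of the parameters [2, 3]. Neither property is available here. Optimal plans solve a linear program, and all the weights may be equally influential.

**Parametric Optimal Transport.** The optimal value is convex and Lipschitz in the weights. Covering the parameter set, or approximating the epigraph by polytopes [4], gives models of size exponential in $K$. Coarsening the mesh requires a regular cost, and gives models of size exponential in the dimension of the ambient space. The stability theory of potentials [5, 6] provides moduli of continuity for the quadratic cost, which lead again to a covering of the parameter set. We know of no earlier bound that is subexponential in $K$, independent of the mesh, and valid for general data.

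**Stochastic matching.** The closest positive results concern matchings in random subgraphs. The union of a bounded number of sampled optimal matchings, a construction introduced in [7], contains a nearly optimal matching for a new sample when edges appear independently [8, 9, 10]. Independent vertex failures and arrivals are studied in [11, 12]. We borrow from this literature the use of sampled optima and of local algorithms. Our problem differs in two respects. A single weight drives arbitrarily many points at once, so the masses at different points are not independent. Moreover, a sparse support still grows with the mesh, whereas a reduced basis must not.

**Contributions of this work.** We prove:

- (i) that every two-marginal problem has a reduced model, in the format of [1], whose size is polynomial in $K$ and independent of the mesh, and which is built from a bounded number of snapshots;
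- (ii) that three-marginal problems suffer from the curse of dimensionality at a fixed accuracy;
- (iii) that in (i) the snapshots cannot serve directly as generators, and a small exceptional set of parameters is unavoidable.

The main step is that nearly optimal plans can be chosen below a bounded multiple of the mean optimal plan. Our constants grow very fast as $\varepsilon\to0$. We do not claim that this growth is optimal, or that the construction is practical as it stands.

**Outline.** Section 2 states the results and gathers preliminary reductions. Section 3 proves the domination by the mean plan. Section 4 builds the reduced bases, and Section 5 proves the lower bounds.

## 2 High-fidelity problem and main results

### 2.1 Presentation of the problem

Let $X,Y$ be finite sets and $c:X\times Y\to[0,1]$ an arbitrary cost. Let $\mu_1,\dots,\mu_{K_x}$ and $\nu_1,\dots,\nu_{K_y}$ be probability measures on $X$ and $Y$. We set $K=K_x+K_y\ge3$, and let $K_*$ be the smallest of the numbers $K_x,K_y$ that exceed $1$.

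The parameter set $\mathcal A\subset\mathbb R_+^K$ is the product of the two probability simplices. For $\alpha=(\alpha^x,\alpha^y)\in\mathcal A$, put
$$\mu(\alpha)=\sum_k\alpha^x_k\mu_k,\qquad \nu(\alpha)=\sum_l\alpha^y_l\nu_l,\qquad I(\alpha)=\min_{\pi\in\Gamma(\alpha)}\langle\pi,c\rangle,$$
where $\Gamma(\alpha)$ is the set of couplings of $\mu(\alpha)$ and $\nu(\alpha)$. We fix any measurable choice $\pi_*(\alpha)$ of optimal plans, called snapshots. A random parameter is always uniform on $\mathcal A$.

Given a cone $\mathcal W_+\subset\mathbb R_+^{X\times Y}$ with $R$ generators, the reduced value is
$$I_R(\alpha)=\inf\{\langle\pi,c\rangle:\ \pi\in\mathcal W_+\cap\Gamma(\alpha)\}\ \ge I(\alpha).$$
This is the semi-reduced problem of [1]. It is also their fully reduced problem, when the dual spaces are spanned by the marginals of the generators and by the $\mu_k,\nu_l$. Indeed, the residual of the constraints then lies in these spaces and is orthogonal to them. The online problem thus has $R$ unknowns and at most $2R+K$ equality constraints.

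### 2.2 Main results

**Theorem 2.1.** *Let $0<\varepsilon\le1/2$. For all data as above, there is a randomized construction of a cone $\mathcal W_+$ with $R$ generators, from the snapshots at $n$ independent random parameters, where*
$$n\le\exp(C\varepsilon^{-6}),\qquad R\le K^{\exp(C\varepsilon^{-14})}.$$
*The reduced problem is feasible for every $\alpha\in\mathcal A$. With probability at least $9/10$, the cone obtained satisfies*
$$\mathbb E_\alpha[I_R(\alpha)-I(\alpha)]\le\varepsilon,\qquad \mathbb P_\alpha\big(I_R(\alpha)>I(\alpha)+\varepsilon\big)\le Ce^{-\kappa\varepsilon^2K_*}.$$

For linear spaces, the exponent is only polynomial in $1/\varepsilon$.

**Theorem 2.2.** *In the same setting, there are a linear space $\mathcal L\subset\mathbb R^{X\times Y}$ of dimension at most $K^{C\varepsilon^{-10}}$ and plans $\pi(\alpha)\in\Gamma(\alpha)$ such that*
$$\mathbb E\big[\langle\pi(\alpha),c\rangle-I(\alpha)+\operatorname{dist}_{\ell_1}(\pi(\alpha),\mathcal L)\big]\le\varepsilon .$$

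Both theorems become false with one more marginal, even if only one marginal varies.

**Theorem 2.3.** *There is $\varepsilon_0>0$ such that, for all large $K$, there are finitely supported probability measures $\mu_1,\dots,\mu_K,\nu$ on $\mathbb Z^K$ with the following properties. For $B\subset\{0,1\}^K$, let $I_B(\alpha)$ be the value of the transport problem with marginals $(\mu(\alpha),\nu,\nu)$ and cost $\mathbf 1\{x+y+y'\notin B\}$.*

*(a) Let $B=\{0,1\}^K$, and let $\mathcal L$ be a linear space of dimension at most $e^{\kappa K}$. The probability that some $\varepsilon_0$-optimal plan at $\alpha$ lies within $\ell_1$ distance $\varepsilon_0$ of $\mathcal L$ tends to $0$ as $K\to\infty$, uniformly in $\mathcal L$.*

*(b) There is a set $\mathcal A_0$ of at least $e^{\kappa K}$ parameters such that, for every $\mathcal A_1\subset\mathcal A_0$, some $B$ satisfies $I_B\le\varepsilon_0$ on $\mathcal A_1$ and $I_B\ge4\varepsilon_0$ on $\mathcal A_0\setminus\mathcal A_1$. Hence any encoding of the functions $I_B$ with uniform error $\varepsilon_0$ uses at least $e^{\kappa K}$ bits for some $B$.*

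The last statement returns to two marginals and explains the form of Theorem 2.1.

**Proposition 2.4.** *There is $\varepsilon_1>0$ such that each of the following holds for suitable data with $K_y=1$ and $K_x\to\infty$.*

*(a) For every cone generated by at most $e^{\kappa K}$ snapshots, $I_R-I>\varepsilon_1$ with probability tending to $1$.*

*(b) Every cone satisfying $I_R-I\le\varepsilon_1$ on all of $\mathcal A$ has at least $e^{\kappa\sqrt K}$ generators.*

### 2.3 Regularity with respect to the parameter

To prove Theorems 2.1 and 2.2, we may assume that $X=\bigsqcup_kX_k$ and $Y=\bigsqcup_lY_l$, with $\mu_k$ carried by $X_k$ and $\nu_l$ by $Y_l$. Indeed, place each measure on its own copy of $X$ or $Y$. A plan lifts to the copies by splitting the mass at $x$ in proportion to $\alpha_k^x\mu_k(x)$, and likewise at $y$. Conversely, merging the copies is a positive linear map which preserves costs and does not increase $\ell_1$ distances.

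For $\beta\in\mathbb R_+^K$, let $m_\beta=(\mu(\beta),\nu(\beta))$, viewed as a vector of capacities on $X\sqcup Y$. Let $\mathbf A\pi$ be the pair of marginals of $\pi$. We call $\pi\ge0$ *admissible* for $m$ if its *slack* $m-\mathbf A\pi$ is non-negative. Its *reward* is $\langle\pi,r\rangle$, where $r=1-c$. We use the two steps of the rounding procedure of [13].

- *Trimming.* Multiply $\pi(x,y)$ by $t_xt_y$, where $t_u=\min(1,m(u)/\mathbf A\pi(u))$. The result is admissible, and the mass removed is at most the *overload* $\|(\mathbf A\pi-m)_+\|_1$.
- *Completion.* If $\pi$ is admissible for $m_\alpha$, with $\alpha\in\mathcal A$ and non-zero slack $(s^x,s^y)$, add $s^x\otimes s^y/\|s^x\|_1$. The result lies in $\Gamma(\alpha)$ and costs at most $1-\langle\pi,r\rangle$.

In particular, $I$ is $1$-Lipschitz for the $\ell_1$ norm. The next lemma makes both operations available in a reduced model.

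**Lemma 2.5.** *Let $\mathcal G\subset\mathbb R_+^{X\times Y}$ and $\mathcal S\subset\mathbb R_+^{X\sqcup Y}$ have at most $Q$ elements each. There are a cone $\mathcal W_+$ with at most $CK^4Q^2$ generators and a function $\widehat F:\mathbb R_+^K\to\mathbb R_+$, which is $1$-Lipschitz for the $\ell_1$ norm, such that:*

1. *$I_R\le1-\widehat F$ on $\mathcal A$, so that the reduced problem is always feasible;*
2. *$\widehat F(\beta)\ge\langle\pi,r\rangle$ whenever $\pi\in\operatorname{cone}\mathcal G$ and $m_\beta-\mathbf A\pi\in\operatorname{cone}\mathcal S$.*

*Proof.* Let $\mathcal G'$ consist of the restrictions of elements of $\mathcal G$ to the blocks $X_k\times Y_l$. Let $\mathcal S'$ consist of the $\mu_k$, the $\nu_l$, the two marginals of each element of $\mathcal G'$, and the restrictions of elements of $\mathcal S$ to each $X_k$ and $Y_l$. Define
$$\widehat F(\beta)=\max\{\langle\pi,r\rangle:\ \pi\in\operatorname{cone}\mathcal G',\ m_\beta-\mathbf A\pi\in\operatorname{cone}\mathcal S'\}.$$
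The choice $\pi=0$ is allowed, and item 2 is clear. Let $\mathcal W_+$ be generated by $\mathcal G'$ and by the products $s\otimes s'$, where $s,s'\in\mathcal S'$ are carried by $X$ and $Y$ respectively. Completion gives item 1.

Let $\pi$ be optimal for $\widehat F(\beta)$, and let $\beta'\in\mathbb R_+^K$. Multiply the block $\pi_{kl}$ by $t_k^xt_l^y$, where $t=\min(1,\beta'/\beta)$, with the value $1$ where $\beta$ vanishes. This removes mass at most $\|\beta-\beta'\|_1$. If $s_k$ is the old slack on $X_k$ and $\pi^X_{kl}$ is the first marginal of $\pi_{kl}$, the new slack on $X_k$, relative to $m_{\beta'}$, is
$$(\beta'^x_k-t^x_k\beta^x_k)\mu_k+t^x_ks_k+t^x_k\sum_l(1-t^y_l)\pi_{kl}^X\ \in\operatorname{cone}\mathcal S'.$$
The same holds on each $Y_l$. Hence $\widehat F(\beta')\ge\widehat F(\beta)-\|\beta-\beta'\|_1$. ∎

We next replace the parameter by independent discrete variables. The number $\delta\in(0,1/2]$ is fixed until the end of Section 4, and will be chosen proportional to $\varepsilon$.

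**Lemma 2.6.** *There are integers $2\le q\le\exp(C\delta^{-3})$ and $d\le K$, a random vector $z$ uniform on $Z=\{1,\dots,q\}^d$ and coupled with $\alpha$, and a map $\beta:Z\to\mathbb R_+^K$, such that each component of $\beta$ depends on a single coordinate of $z$ and*
$$\mathbb E\|\alpha-\beta(z)\|_1\le6\delta .$$

*Proof.* Put $q_0=(1+\delta^{-3})^{\delta^{-2}}$ and $q=\lceil q_0/\delta\rceil\ge\delta^{-2}$. We approximate $\alpha^x$ with mean error $3\delta$, and treat $\alpha^y$ independently in the same way.

Suppose $K_x\ge\delta^{-2}$. Write $\alpha^x=\xi/\|\xi\|_1$, where the $\xi_k$ are independent standard exponential variables. Then $\mathbb E\|\alpha^x-\xi/K_x\|_1\le K_x^{-1/2}\le\delta$. Divide $\mathbb R_+$ into $q$ intervals of equal probability. Let $z_k$ index the interval containing $\xi_k$, and let $K_x\beta^x_k$ be its left endpoint. Each left endpoint dominates the preceding interval. Therefore $\mathbb E[\xi_k-K_x\beta_k^x]$ is at most the contribution of the last interval to $\mathbb E\xi_k$, which is at most $\sqrt{2/q}\le2\delta$.

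Suppose $K_x<\delta^{-2}$. Round each component of $\alpha^x$ down to a multiple of $\delta^3$. The $\ell_1$ error is at most $\delta$, and the result takes at most $q_0$ values. It can be coupled with a function of one uniform variable on $\{1,\dots,q\}$, taking its values in the same set, so that the two differ with probability at most $q_0/q\le\delta$. ∎

We write $m_z=m_{\beta(z)}$, and note that $\mathbb E\|m_z\|_1\le5$.

## 3 Domination by the mean snapshot

A pair $(x,y)$ drawn from $\pi_*(\alpha)$ may reveal a great deal about $\alpha$, so that plans at different parameters are almost mutually singular. We show that all but a bounded amount of this information can be erased, with little effect on the marginal constraints.

### 3.1 An entropy estimate on graphs

Consider a finite graph without isolated vertices, in which every edge has one or two endpoints. Each vertex $v$ carries a coordinate $j(v)$ and a value $\sigma(v)$. Set
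$$Z_v=\{z\in Z:z_{j(v)}=\sigma(v)\},\qquad Z_e=\bigcap_{v\in e}Z_v .$$
We assume that each edge has $Z_e\ne\emptyset$ and a weight $w(e)>0$. Put $w(v)=\sum_{e\ni v}w(e)$, $W=\sum_ew(e)$ and $L=\log(q+1)$.

Let $\mathcal P$ be the set of arrays $\Pi(e,z)\ge0$ that vanish for $z\notin Z_e$ and satisfy $\sum_z\Pi(e,z)=w(e)$. Write $\Pi(v,z)=\sum_{e\ni v}\Pi(e,z)$, and define
$$f_e(z)=\frac{|Z_e|\,\Pi(e,z)}{w(e)},\qquad g_v(z)=\frac{|Z_v|\,\Pi(v,z)}{w(v)},$$
$$H(\Pi)=\sum_{e,z}\Pi(e,z)\log f_e(z),\qquad G(\Pi)=\sum_{v,z}\Pi(v,z)\log g_v(z).$$
Both functionals are weighted sums of relative entropies. They are therefore non-negative, convex and continuous on $\mathcal P$.

**Proposition 3.1.** *If $G(\Pi^0)=0$ for some $\Pi^0\in\mathcal P$, then for every $M\ge L$,*
$$\min_{\mathcal P}\,(H+MG)\le48\,W\sqrt{LM}.$$

The bound does not depend on $d$ or on the size of the graph. Its proof requires two lemmas.

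**Lemma 3.2.** *If $f_1,\dots,f_q>0$ have mean $\bar f$, then*
$$\frac1q\sum_\sigma f_\sigma\log\frac{f_\sigma}{\bar f}\le\frac1{q^2}\sum_{\sigma,\sigma'}|f_\sigma-f_{\sigma'}|\min\Big(L,\Big|\log\frac{f_\sigma}{f_{\sigma'}}\Big|\Big).$$

*Proof.* By homogeneity, take $\bar f=1$. For $t>0$,
$$t\log t-t+1\le2(t-1)\log\frac{t+1}2 .$$
For $t\ge1$ this follows from the concavity of the logarithm, as the left side is $\int_1^t\log s\,ds$. For $t<1$, the number $(t-1)^2$ lies between the two sides. Averaging over $t=f_\sigma$ and symmetrizing, we bound the entropy by
$$\frac1{q^2}\sum_{\sigma,\sigma'}(f_\sigma-f_{\sigma'})\log\frac{f_\sigma+1}{f_{\sigma'}+1}.$$
The last logarithm is at most $|\log(f_\sigma/f_{\sigma'})|$ in absolute value. It is also at most $L$ in absolute value, because $f\le q$. ∎

**Lemma 3.3.** *For $M\ge L$, every minimizer $\Pi$ of $H+MG$ on $\mathcal P$ satisfies $H(\Pi)\le16\,W\sqrt{LM}$.*

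*Proof.* We have $\Pi(e,z)>0$ for all $z\in Z_e$. Otherwise, along the segment from $\Pi$ towards the array $w(e)/|Z_e|$, the initial slope of $H$ would be $-\infty$, while that of the convex function $G$ is bounded above. The first-order conditions then state that
$$\Pi(e,z)\prod_{v\in e}\Pi(v,z)^M\quad\text{does not depend on }z\in Z_e. \tag{1}$$

Fix a coordinate $j$ and two points $z,z'$ that agree outside $j$. Call an edge *blocked* if one of its endpoints has $j(v)=j$. Call it *free* if it is not blocked and $z\in Z_e$, in which case $z'\in Z_e$ as well. The remaining edges carry no mass at $z$ or $z'$. Put
$$\Delta(e)=\Pi(e,z)-\Pi(e,z'),\qquad\Delta(v)=\sum_{e\ni v}\Delta(e),\qquad\tau=\sum_{e\text{ blocked}}\big(\Pi(e,z)+\Pi(e,z')\big).$$
Let $a_v=\log(\Pi(v,z)/\Pi(v,z'))$ if $v$ is an endpoint of a free edge, and $a_v=0$ otherwise. By (1), every free edge satisfies
$$\log\frac{\Pi(e,z)}{\Pi(e,z')}=-M\sum_{v\in e}a_v. \tag{2}$$

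We test against a truncation, as is classical for elliptic equations with $L^1$ data [14]. Let $\lambda=\sqrt{L/M}\le1$ and $\chi(a)=\max(-\lambda,\min(\lambda,a))$. Exchanging sums gives
$$\sum_v\Delta(v)\chi(a_v)=\sum_e\Delta(e)\sum_{v\in e}\chi(a_v).$$
Every term on the left is non-negative. Since $\chi$ is odd and non-decreasing,
$$(a+a')\big(\chi(a)+\chi(a')\big)\ge0\qquad\text{for all }a,a'\in\mathbb R. \tag{3}$$
By (2) and (3), every free edge contributes a non-positive term on the right. A blocked edge has an endpoint with $a_v=0$, so it contributes at most $\lambda|\Delta(e)|$. Therefore
$$\sum_v|\Delta(v)\chi(a_v)|+\sum_{e\text{ free}}\Big|\Delta(e)\sum_{v\in e}\chi(a_v)\Big|\le\lambda\tau. \tag{4}$$

We divide the free edges into two groups. The first consists of those whose endpoints all satisfy $|a_v|\le\lambda$. On this group, (2) and (4) give
$$\sum|\Delta(e)|\,\Big|\log\frac{\Pi(e,z)}{\Pi(e,z')}\Big|\le M\lambda\tau .$$
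On the second group, we use (4) and $\tanh(\lambda/2)\ge\lambda/3$ to obtain
$$\sum|\Delta(e)|\le\sum_{|a_v|>\lambda}\big(\Pi(v,z)+\Pi(v,z')\big)=\sum_{|a_v|>\lambda}\frac{|\Delta(v)|}{\tanh(|a_v|/2)}\le\frac{3\tau}\lambda .$$
Together these estimates yield
$$\sum_{e\text{ free}}|\Delta(e)|\min\Big(L,\Big|\log\frac{\Pi(e,z)}{\Pi(e,z')}\Big|\Big)\le\Big(M\lambda+\frac{3L}\lambda\Big)\tau=4\sqrt{LM}\,\tau. \tag{5}$$

Under a product measure, the entropy of a function is at most the sum, over the coordinates, of its mean entropies in that coordinate alone [15, Chapter 4]. Apply this to $f_e$ on the product set $Z_e$, and then apply Lemma 3.2. It follows that $H(\Pi)$ is at most $1/q$ times the sum of the left side of (5) over all $j$ and all ordered pairs $z,z'$ agreeing outside $j$. Each edge is blocked for at most two values of $j$, so
$$\frac1q\sum_{j,z,z'}\tau=2\sum_j\ \sum_{e\text{ blocked for }j}w(e)\le4W .$$
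This proves the lemma. ∎

*Proof of Proposition 3.1.* Let $\Phi(M)=\min_{\mathcal P}(H/M+G)$. Use a minimizer for $4M$ as a competitor for $M$. Lemma 3.3 gives
$$\Phi(M)\le\Phi(4M)+\frac3{4M}\,32\,W\sqrt{LM}=\Phi(4M)+24\,W\sqrt{L/M}.$$
Moreover, $\Phi(4^iM)\le H(\Pi^0)/(4^iM)\to0$ as $i\to\infty$. Summing the geometric series gives $\Phi(M)\le48W\sqrt{L/M}$. ∎

**Remark 3.4.** Inequality (3) has no analogue for three numbers. This is the step that restricts the argument to two marginals.

### 3.2 Application to transport plans

Let $\bar\pi=\mathbb E\,\pi_*(\alpha)$ be the mean snapshot. Its reward is $1-\mathbb EI(\alpha)$.

**Proposition 3.5.** *Let $D=q^2\exp(L\delta^{-3})\le\exp(C\delta^{-6})$. There are vectors $\pi_z$, admissible for $m_z$, such that*
$$\pi_z\le D\bar\pi\quad\text{for all }z\in Z,\qquad\|\mathbb E\pi_z-\bar\pi\|_1\le C\delta .$$

*Proof.* Trim $\pi_*(\alpha)$ to make it admissible for $m_z$, and take the conditional expectation given $z$. The result $\pi_z^0$ is admissible for $m_z$. It satisfies $\mathbb E\pi^0_z\le\bar\pi$ and $\|\mathbb E\pi_z^0-\bar\pi\|_1\le6\delta$.

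For $u\in X\sqcup Y$, let $j(u)$ be the coordinate on which $m_z(u)$ depends. We take as vertices the pairs $(u,\sigma)$, with coordinate $j(u)$ and value $\sigma$. The edges are the pairs $\{(x,\sigma),(y,\sigma')\}$ and the singletons $\{(u,\sigma)\}$. For $z\in Z_e$, define $|Z|\,\Pi^0(e,z)$ to be $\pi^0_z(x,y)$ in the first case, and the slack of $\pi_z^0$ at $u$ in the second. Set $w(e)=\sum_z\Pi^0(e,z)$. Discard the edges of zero weight, and then the isolated vertices.

For $v=(u,\sigma)$, the function $\Pi^0(v,z)=m_z(u)/|Z|$ is constant on $Z_v$. Thus $G(\Pi^0)=0$, and $W\le\mathbb E\|m_z\|_1\le5$. Proposition 3.1 with $M=L\delta^{-4}$ provides $\Pi\in\mathcal P$ such that
$$H(\Pi)\le240L\delta^{-2},\qquad G(\Pi)\le240\,\delta^2 .$$

Define $\pi'_z(x,y)=|Z|\,\Pi(e,z)$ for $e=\{(x,z_{j(x)}),(y,z_{j(y)})\}$, with the value $0$ if this edge was discarded. The edge weights are unchanged, so $\mathbb E\pi_z'=\mathbb E\pi^0_z$. By the inequalities of Pinsker and Cauchy–Schwarz, the mean overload of $\pi'_z$ is at most
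$$\sum_{v,z}|\Pi(v,z)-\Pi^0(v,z)|\le\sqrt{4W\,G(\Pi)}\le C\delta .$$

Delete the entries for which $\log f_e(z)>L\delta^{-3}$. Since $t\log t\ge-1$, we have $\sum_{e,z}\Pi(e,z)(\log f_e(z))_+\le H(\Pi)+W$. The mean mass deleted is therefore at most $C\delta$. Every remaining entry satisfies
$$\pi'_z(x,y)=\frac{|Z|}{|Z_e|}\,w(e)f_e(z)\le q^2\,\bar\pi(x,y)\exp(L\delta^{-3}).$$
A final trimming gives $\pi_z$. ∎

## 4 Construction of the reduced bases

### 4.1 The primal reduced cone

We first turn the snapshots into a graph of bounded degree. We then solve the problem on this graph by a local rule, and read the generators from that rule. The family $\pi_z$ is used only in the analysis.

**The graph.** Let $n=\lceil D^2/\delta^2\rceil$ and $N=|X||Y|$. Draw independent parameters $\alpha^1,\dots,\alpha^n$, and set $\widehat\pi=\frac1n\sum_i\pi_*(\alpha^i)$. Join $x$ to $y$ by $n(\lfloor N\widehat\pi(x,y)\rfloor+1)$ parallel arcs, each with reward $r(x,y)$.

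At every point of $X\sqcup Y$, partition the incident arcs uniformly at random into groups of size $n$, called *nodes*. This produces an $n$-regular bipartite multigraph with at most $4N$ nodes. The capacity $m_z$ of each point is shared equally between its nodes. Let $F^\sharp(z)$ be the largest reward of a flow on the arcs that respects the node capacities.

**Lemma 4.1.** *Averaging over $z$ and over the construction, $\mathbb EF^\sharp(z)\ge1-\mathbb EI(\alpha)-C\delta$.*

*Proof.* Fix $z$, and let $h_z=\pi_z/\bar\pi\le D$, with $0/0=0$. The vector $h_z\widehat\pi$ has expectation $\pi_z$. Its marginal at a point $u$ is an average of $n$ independent variables. These have mean at most $m_z(u)$ and are bounded by $Dm_{\alpha^i}(u)$. Since $\mathbb E\alpha_k^2\le2(\mathbb E\alpha_k)^2$, the expected overload is at most $2\sqrt2D/\sqrt n\le3\delta$.

Trim this vector and spread each entry evenly over its arcs. Each arc then carries at most $D/(nN)$. The load of a node is the sum of a sample of size $n$ drawn without replacement. Its mean is at most the capacity of the node, and its standard deviation is at most $D/(N\sqrt n)$. The expected total overload of the nodes is thus at most $4\delta$. Trim again, average over $z$, and apply Proposition 3.5. ∎

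**The local rule.** Local approximation algorithms for packing problems are classical [16]. We give a short version suited to our setting. Let $T=\lceil2\delta^{-2}\log(n+1)\rceil$ and $s=n^{2T+2}$.

**Lemma 4.2.** *For each realization of the graph, there are flows $\phi_z$ that respect the node capacities and have reward at least $F^\sharp(z)-\delta\|m_z\|_1$. The flow on each arc, and the slack at each node, depend on at most $s$ coordinates of $z$.*

*Proof.* We run $T$ rounds. In round $t$, every $X$-node divides its capacity between its $n$ arcs and an idle option. The share of an option is proportional to the exponential of $\delta$ times its total past gain. Call the resulting flow $\phi^t$. Every $Y$-node $u$ then sets $\psi^t(u)=1$ if its load $\phi^t(u)$ exceeds its capacity $m_z(u)$, and $\psi^t(u)=0$ otherwise. An arc ending at $u$ gains its reward minus $\psi^t(u)$, and the idle option gains $0$.

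All gains lie in $[-1,1]$. By the regret bound for exponential weights [17, Theorem 2.2], each $X$-node earns, per unit of capacity, at least the total gain of any fixed division minus
$$\frac{\log(n+1)}\delta+\frac{\delta T}2\le\delta T.$$
Let $\phi^*$ be an optimal flow, and let $\Psi(\phi)=\langle\phi,r\rangle-\sum_u(\phi(u)-m_z(u))_+$, where $u$ ranges over the $Y$-nodes. Then
$$\begin{aligned}\frac1T\sum_t\Psi(\phi^t)&=\frac1T\sum_t\Big[\langle\phi^t,r\rangle-\sum_u\psi^t(u)\big(\phi^t(u)-m_z(u)\big)\Big]\\&\ge\frac1T\sum_t\Big[\langle\phi^*,r\rangle-\sum_u\psi^t(u)\big(\phi^*(u)-m_z(u)\big)\Big]-\delta\|m_z\|_1\\&\ge F^\sharp(z)-\delta\|m_z\|_1 .\end{aligned}$$
The function $\Psi$ is concave. Trimming the average of the $\phi^t$ therefore gives a flow $\phi_z$ with the required reward.

Information travels a distance at most $2$ in each round. Each final flow value or slack is thus determined by the capacities within distance $2T+1$ of one node. There are at most $s$ such capacities, and each depends on one coordinate of $z$. ∎

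*Proof of Theorem 2.1.* Call *cylinder* a subset of $Z$ obtained by prescribing at most $s$ coordinates. There are at most $Q=(1+Kq)^s$ cylinders. A non-negative function of at most $s$ coordinates is a non-negative combination of their indicators.

Sum $\phi_z$ over parallel arcs, and sum its slacks over the nodes of each point. By Lemma 4.2, the resulting vector $\widetilde\pi_z$ satisfies
$$\widetilde\pi_z=\sum_{\text{cylinders }U}\mathbf 1_U(z)\,w_U,\qquad m_z-\mathbf A\widetilde\pi_z=\sum_{\text{cylinders }U}\mathbf 1_U(z)\,s_U,$$
with non-negative vectors $w_U,s_U$ that do not depend on $z$. Apply Lemma 2.5 to these two families.

We have $\log n\le C\delta^{-6}$, $T\le C\delta^{-8}$ and $\log s\le C\delta^{-14}$. Hence $R\le CK^4Q^2\le K^{\exp(C\delta^{-14})}$, and the reduced problem is always feasible.

The function $\Lambda=1-I-\widehat F$ is $2$-Lipschitz on $\mathcal A$ and satisfies $0\le I_R-I\le\Lambda$. Since $\widehat F(\beta(z))\ge\langle\widetilde\pi_z,r\rangle$, Lemmas 2.6, 4.1 and 4.2 give $\mathbb E\Lambda(\alpha)\le C\delta$, where the expectation includes the construction. Take $\delta$ to be a small universal multiple of $\varepsilon$. By Markov's inequality, $\mathbb E_\alpha\Lambda\le\varepsilon/2$ with probability at least $9/10$.

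Finally, write $\alpha_k^x=|\zeta_k|^2$, with $\zeta$ uniform on the unit sphere of $\mathbb C^{K_x}$. This map is $2$-Lipschitz from the Euclidean norm to the $\ell_1$ norm. By Lévy's inequality [18], a $1$-Lipschitz function on this sphere exceeds its mean by $t$ with probability at most $Ce^{-\kappa K_xt^2}$. Applying this in turn to each simplex that is not a single point gives $\mathbb P_\alpha(\Lambda>\varepsilon)\le Ce^{-\kappa\varepsilon^2K_*}$. ∎

### 4.2 A smaller linear space

*Proof of Theorem 2.2.* Let $\mathsf T$ be the averaging operator that resamples each coordinate of $z$ independently with probability $\delta$. Apply it to the family of Proposition 3.5. It preserves the mean. Since each capacity depends on one coordinate,
$$\mathbf A\,\mathsf T\pi_z\le\mathsf Tm_z\le m_z+\delta\,\mathbb Em_z .$$
Trim $\mathsf T\pi_z$ for $m_\alpha$ and complete it. The mean mass removed is at most $C\delta$. So is the mean mass added, because $\mathbb E\|\pi_z\|_1\ge1-C\delta$. We obtain an element of $\Gamma(\alpha)$ whose mean cost is at most $\mathbb EI+C\delta$, and whose mean distance to $\mathsf T\pi_z$ is at most $C\delta$.

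In the orthogonal Hoeffding decomposition of $L^2(Z)$, the operator $\mathsf T$ multiplies the terms involving exactly $i$ coordinates by $(1-\delta)^i$. The function $z\mapsto\pi_z(x,y)$ has $L^2$ norm at most $D\bar\pi(x,y)$. Dropping the terms with $i>i_0=\lceil\delta^{-1}\log(D/\delta)\rceil$ therefore changes $\mathsf T\pi_z(x,y)$ by at most $\delta\bar\pi(x,y)$ in $L^2$. Summing over $(x,y)$, the mean $\ell_1$ error is at most $\delta$.

The truncated vector is a combination of fixed vectors, whose coefficients are indicators prescribing at most $i_0$ coordinates. It thus lies in a fixed space of dimension at most $(1+Kq)^{i_0}\le K^{C\delta^{-10}}$. Take the conditional expectation of the completed plan given $\alpha$, and choose $\delta$ proportional to $\varepsilon$. ∎

**Remark 4.3.** The bounds on mean errors use the law of $\alpha$ only through Lemma 2.6 and the inequality $\mathbb E\alpha_k^2\le2(\mathbb E\alpha_k)^2$. They hold for any product of two Dirichlet laws with parameters at least $1$. In Lemma 2.6, one uses Gamma variables and distinguishes the two cases by the sum of the parameters.

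## 5 Lower bounds

### 5.1 Three marginals

Three random variables without a mean can be coupled to have different constant sums. We use a truncated version of this phenomenon, close to the dyadic construction of Puccetti, Rigo, Wang and Wang [19, Example 2.6].

**The marginals.** Fix an integer $b\ge3$ with $4e^{-b}\le(84b)^{-2}$, and put
$$\eta=\frac1{16(84b)^2},\qquad\varepsilon_0=\frac\eta{(84b)^2},\qquad\text{so that}\quad8\eta^2+2\eta e^{-b}\le\varepsilon_0 .$$
For large $K$, let $\ell=\lfloor K/b\rfloor$. Choose an integer $h\ge2$ such that $p=1/(3\cdot2^h-2)$ satisfies $\eta/3\le pK\le\eta$. Write $a_i=2^i-1$, and define two probability measures on $\mathbb Z^3$.

- The measure $\gamma^1$ gives mass $2^{h-i}p$ to each of the three arrangements of $(a_i,-a_{i-1},-a_{i-1})$, for $1\le i\le h$. It gives mass $p$ to $(a_{h+1},-a_h,-a_h)$.
- The measure $\gamma^0$ gives mass $2^{h-i-1}p$ to each of the six arrangements of $(a_i,-a_i,0)$, for $1\le i<h$. It gives mass $p$ to each of $\pm(0,a_h,-a_h)$, and mass $2p$ to the origin.

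The sum of the coordinates is $1$ under $\gamma^1$ and $0$ under $\gamma^0$. For both measures, the second and third marginals equal the symmetric law $\rho$ given by $\rho(0)=2^hp$ and $\rho(a_i)=\rho(-a_i)=2^{h-i}p$ for $1\le i\le h$. The first marginals of $\gamma^0$ and $\gamma^1$ are $\rho^0$ and $\rho^0+\Theta$, where
$$\rho^0=\rho+p(2\delta_0-\delta_{a_h}-\delta_{-a_h}),\qquad\Theta=p(\delta_{a_{h+1}}+\delta_{a_h}-2\delta_0),$$
and $\delta_a$ now denotes a Dirac mass. The law $\rho^0$ is symmetric, $\|\Theta\|_1=4p$, and $\int a\,d\Theta=1$. Since $2^{h+1}\le1/p$, the second moments of $\rho$ and $\rho^0$ are at most $1/p$, and $\int a^2d\Theta\le2/p$.

Let $\nu=\rho^{\otimes K}$. Let $\mu_k$ be the product measure whose $k$-th factor is $\rho^0+\ell\Theta$ and whose other factors are $\rho^0$. It is non-negative because $2p\ell\le1/3\le\rho^0(0)$. We write $t=\ell\alpha$ and $S=x+y+y'$.

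**Lemma 5.1.** *(i) There is a coupling of $(\mu(\alpha),\nu,\nu)$ under which, outside an event of probability $8\eta^2+2p\sum_j(t_j-1)_+$, the vector $S$ coincides with a vector of independent Bernoulli variables of means $\min(t_j,1)$.*

*(ii) Let $g\in[-1,1]^K$ and $u\ge K/(6b)$ satisfy $\langle g,t\rangle\ge2u$. Then every coupling gives mass at least $4\varepsilon_0$ to $\{\langle g,S\rangle>u\}$.*

*Proof.* Let $\bar t=\min(t,1)$, and consider $\bigotimes_j\big((1-\bar t_j)\gamma^0+\bar t_j\gamma^1\big)$. Under this measure $S$ has the stated Bernoulli law, and the last two marginals equal $\nu$. The first marginal is $\bigotimes_j(\rho^0+\bar t_j\Theta)$. Expanding the product, we find that its $\ell_1$ distance to $\mu(\alpha)$ is at most
$$e^{4\eta}-1-4\eta+4p\sum_j(t_j-1)_+\le16\eta^2+4p\sum_j(t_j-1)_+ .$$
The first marginal can be corrected by changing $x$ on an event whose probability is half this distance. This proves (i).

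Under any coupling, $\langle g,S\rangle$ has mean $\langle g,t\rangle$. Under $\mu_k$, the coordinates are independent and all but one are centered. The second moment of $\langle g,x\rangle$ is therefore at most $3K/p$. Those of $\langle g,y\rangle$ and $\langle g,y'\rangle$ are at most $K/p$. Hence the $L^2$ norm of $\langle g,S\rangle$ is at most $(2+\sqrt3)\sqrt{K/p}\le7K/\sqrt\eta$. By Cauchy–Schwarz, every coupling $\pi$ satisfies
$$u\le\int(\langle g,S\rangle-u)_+\,d\pi\le\frac{7K}{\sqrt\eta}\,\pi(\langle g,S\rangle>u)^{1/2}.$$
The mass in question is thus at least $\eta/(42b)^2=4\varepsilon_0$. ∎

*Proof of Theorem 2.3.* (a) Put $g_{2i-1}=-g_{2i}=\operatorname{sign}(\alpha_{2i-1}-\alpha_{2i})$, with $g_K=0$ if $K$ is odd. The $g_{2i}$ are independent uniform signs. Let $u=K/(6b)$.

Represent $\alpha$ by normalized exponential variables. By the law of large numbers, $\langle g,t\rangle/K\to1/(2b)$ and $\frac1K\sum_j(t_j-1)_+\to e^{-b}/b$ in probability. With probability tending to $1$, Lemma 5.1(i) therefore gives $I_B(\alpha)\le\varepsilon_0$, and Lemma 5.1(ii) applies. Every $\varepsilon_0$-optimal plan then gives mass at least $2\varepsilon_0$ to
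$$E_\alpha=\{S\in\{0,1\}^K,\ \langle g,S\rangle>u\}.$$
On the other hand, by Hoeffding's inequality, a fixed triple $(x,y,y')$ belongs to $E_\alpha$ with probability at most $e^{-K/(36b^2)}$.

By Auerbach's lemma, $\mathcal L$ has a basis $(v_i)$ of $\ell_1$-unit vectors whose coordinate functionals have norm one. The measure $\omega=\sum_i|v_i|$ has mass $\dim\mathcal L$, and $|v|\le\|v\|_1\,\omega$ for all $v\in\mathcal L$. If some $v\in\mathcal L$ is within $\varepsilon_0$ of one of the above plans, then $\|v\|_1\le2$ and $|v|(E_\alpha)\ge\varepsilon_0$. This forces $\omega(E_\alpha)\ge\varepsilon_0/2$. By Markov's inequality, that event has probability at most $2\varepsilon_0^{-1}e^{-K/(36b^2)}\dim\mathcal L$, which proves (a).

(b) Two random $\ell$-subsets of $\{1,\dots,K\}$ share more than $\ell/2$ elements with probability at most $e^{-\ell/18}$. There is therefore a family $\mathcal F$ of at least $e^{\kappa K}$ such subsets whose pairwise intersections have size at most $\ell/2$. Let $\mathcal A_0=\{\mathbf 1_A/\ell:A\in\mathcal F\}$. Given $\mathcal A_1\subset\mathcal A_0$, take $B=\ell\mathcal A_1$.

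At $\alpha=\mathbf 1_A/\ell$ we have $t=\mathbf 1_A$. If $\alpha\in\mathcal A_1$, Lemma 5.1(i) gives $I_B(\alpha)\le8\eta^2\le\varepsilon_0$. Otherwise, every $S\in B$ satisfies $\langle\mathbf 1_A,S\rangle\le\ell/2$, and Lemma 5.1(ii) with $g=\mathbf 1_A$ and $u=\ell/2$ gives $I_B(\alpha)\ge4\varepsilon_0$. These $2^{|\mathcal A_0|}$ value functions are pairwise at uniform distance at least $3\varepsilon_0$, so they require distinct encodings. ∎

### 5.2 Snapshot cones and the exceptional set

*Proof of Proposition 2.4.* In both examples $X=Y$, the measure $\nu$ is uniform, and $c(x,y)=\mathbf 1\{x\ne y\}$. Thus $I(\alpha)=\|(\nu-\mu(\alpha))_+\|_1$. We identify $\alpha$ with $\alpha^x$.

(a) Take $X=\{1,\dots,K_x\}$ and $\mu_k=\delta_k$. For snapshot parameters $\alpha^i$, put $d_i=(\nu-\alpha^i)_+$, whose entries lie in $[0,1/K_x]$. If the reduced problem is feasible, its solution gives a convex combination $\alpha=\sum_i\lambda_i\alpha^i$ with $I_R(\alpha)=\sum_i\lambda_i\|d_i\|_1$. Let $U=\{k:\alpha_k\ge1/K_x\}$. Then $I(\alpha)\le\sum_i\lambda_id_i(X\setminus U)$, and so
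$$I_R(\alpha)-I(\alpha)\ge\sum_i\lambda_i\,d_i(U).$$

Write $\alpha=\xi/\|\xi\|_1$ as before. The value $I(\alpha)$ converges to $1/e$ in probability. With probability tending to $1$, we thus have $I(\alpha)\ge1/3$ and $U\supset U'=\{k:\xi_k\ge\log3\}$. The set $U'$ contains each index independently with probability $1/3$. By Hoeffding's inequality, $d_i(U')\ge\|d_i\|_1/3-1/18$ for all $i$, except with probability $Re^{-K_x/162}$. On these events, $I_R-I\ge I_R/3-1/18\ge1/18$.

(b) We use Razborov's lemma [20], in the way it is applied to non-negative rank in [21]. Let $P_i$ be the uniform law on pairs of $\ell$-subsets of a $(4\ell-1)$-set that share exactly $i$ elements. The lemma gives constants $a,a'>0$ such that, for large $\ell$, every product set $\mathcal R$ satisfies
$$P_1(\mathcal R)\ge aP_0(\mathcal R)-2^{-a'\ell}.$$

Take $K_x=\ell^2$, and let $X$ be the set of $\ell$-subsets of $\{1,\dots,K_x\}$. Let $\mu_k$ be uniform on the subsets containing $k$. For $A\in X$ and $\alpha=\mathbf 1_A/\ell$, we have $\mu(\alpha)(y)=|A\cap y|\,\nu(y)$. Hence $I(\alpha)=\nu\{y:A\cap y=\emptyset\}$. Let $\pi_A$ be a reduced solution at this parameter, and set
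$$\mathsf N(A,y)=\frac1{\nu(y)}\sum_{x\ne y}\pi_A(x,y)\in[0,1].$$
This matrix equals $1$ on disjoint pairs, and
$$\sum_{y:\,A\cap y\ne\emptyset}\nu(y)\,\mathsf N(A,y)=I_R(\alpha)-I(\alpha)\le\varepsilon_1 .$$
Since $\nu\{y:|A\cap y|=1\}\to1/e$, the mean of $\mathsf N$ over pairs sharing one element is at most $3\varepsilon_1$ for large $\ell$.

The matrix $\mathsf N$ is a sum of $R$ non-negative rank-one matrices with entries at most $1$. Each of these is a product of two functions with values in $[0,1]$, and hence an average of indicators of product sets. Apply Razborov's lemma inside every $(4\ell-1)$-subset of $\{1,\dots,K_x\}$, and average over these subsets. We obtain $3\varepsilon_1\ge a-R\,2^{-a'\ell}$. Both statements follow with $\varepsilon_1=\min(a/6,1/20)$. ∎
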